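# Invariance-based regret minimization without exploration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-stationary linear contextual bandits whose reward is the sum of an invariant and a time-varying residual component. Earlier work uses invariance to lower the dimension factor in the regret. We show that it can also change the dependence on the horizon $T$. If the invariant reward varies randomly across actions, the regret of a greedy agent is at most a multiple of its squared prediction error, even when an adaptive adversary controls the residual features and the residual parameter. Without offline data or knowledge of the subspaces, this yields dynamic regret of order $B^{2/3}T^{1/3}$ for a variation budget $B$, instead of $B^{1/3}T^{2/3}$. We prove a matching lower bound, including the dimension factors. If the subspaces are known, the residual reward may be arbitrary, and the regret against any $N$ policies is $O(\log N)$ up to logarithmic factors in $T$. For a known invariant component, we characterize exactly when $O(\log N)$ regret is possible.

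## 1 Introduction

A contextual bandit is a repeated decision problem. In each of $T$ rounds, an agent sees the features of $K$ actions, picks one action and observes only its reward. In a linear bandit, the mean reward is the inner product of a $p$-dimensional feature with an unknown parameter. Regret is the reward lost relative to a benchmark.

If the parameter drifts with total variation $B$, the optimal regret is of order $B^{1/3}T^{2/3}$ (Besbes et al., 2014; Cheung et al., 2019; Hu et al., 2026). Predicting the reward is much cheaper: the cumulative squared error is of order $B^{2/3}T^{1/3}$ (Baby and Wang, 2021). For arbitrarily changing rewards and a benchmark of $N$ experts, the corresponding bounds are $\sqrt{KT\log N}$ (Auer et al., 2002) and $\log N$. Two obstacles separate deciding from predicting. Near a tie, an error of size $\varepsilon$ costs $\varepsilon$ rather than $\varepsilon^2$. Moreover, actions that look bad must be retried, since they may have improved.

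Lazzaretto et al. (2026) ask what is gained when part of the reward model is invariant. They use the invariant subspace decomposition (ISD) of Lazzaretto et al. (2025), in which the parameter moves only in a residual subspace of dimension $p^{\rm res}$, and invariant and residual features are uncorrelated. Given enough offline data, they obtain regret $\tilde O(p^{\rm res}\sqrt T)$ over a window in which the parameter is constant. They also give a matching lower bound, whose hard instance has deterministic features.

We show that a *random* invariant reward removes both obstacles. It makes near ties rare, and it leads a greedy agent to keep playing every action. Uncorrelatedness ensures that no drift can cancel this randomness. We make three contributions.

1. For a known invariant component and arbitrary residual rewards, we give a necessary and sufficient condition for $O(\log N)$ regret uniformly in $T$. We determine the optimal constant up to a universal factor (Theorem 1).
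2. We extend the upper bound to an unknown invariant parameter and unknown Gaussian covariances. Policies that switch $S$ times are then tracked with regret $\tilde O(S)$, however fast the environment changes (Theorem 2).
3. When the subspaces are also unknown, we show that the minimax dynamic regret is of order $p\,p^{\rm res}+(p^{\rm res})^{1/3}B^{2/3}T^{1/3}$, up to logarithmic factors and for fixed $K$ and dispersion (Theorems 3 and 4).

One Gaussian invariant feature per action suffices, and all other features may be adversarial. The parameter need not be identifiable, so analyses of greedy algorithms based on covariate diversity do not apply. The closest mechanism appears in Schmit and Riquelme (2018), for stationary multi-armed bandits. Appendix A reviews related work.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $e_a$ for a standard basis vector, $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\tilde O$ hides logarithmic factors. Throughout, $K,T\ge2$ and $L\in(0,1]$.

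## 2 Problem setting

In round $t$, the environment chooses a parameter $\gamma_t$ and a law $P_t$ for the feature array $\varphi_t=(\varphi_{t,a})_{a\in[K]}$. Both may depend on the entire past. Let $\mathcal F_t$ be the $\sigma$-algebra generated by the past and by the environment's choices for round $t$. The agent observes $\varphi_t\sim P_t$, selects $a_t$ and receives
$$R_t=\varphi_{t,a_t}^\top\gamma_t+\epsilon_t,\tag{1}$$
where $\epsilon_t$ is centered and $1$-sub-Gaussian given everything that precedes it.

A policy $\pi$ is a sequence of maps $\pi_t$ from feature arrays to actions. The map $\pi_t$ may depend on anything the agent has seen before $\varphi_t$ is drawn. The regret against $\pi$ and the *dynamic regret* are
$$\operatorname{Reg}_T(\pi)=\mathbb E\sum_{t=1}^T(\varphi_{t,\pi_t(\varphi_t)}-\varphi_{t,a_t})^\top\gamma_t,\qquad \operatorname{Reg}_T=\mathbb E\sum_{t=1}^T\max_a(\varphi_{t,a}-\varphi_{t,a_t})^\top\gamma_t.$$

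**Setting 1 (known decomposition).** Action $a$ has mean reward $u_{t,a}^\top\beta+g_t(a)$. The parameter $\beta\in\mathbb R^{p^{\rm inv}}$ is fixed. The residual reward $g_t\in[-L,L]^K$ is $\mathcal F_t$-measurable and otherwise arbitrary. The agent observes the invariant features $u_{t,a}$, and possibly $\mathcal F_t$-measurable side information, such as residual features, which policies may use.

This is model (1) with $\varphi_{t,a}=(u_{t,a},e_a)$ and $\gamma_t=(\beta,g_t)$. The residual reward need not be linear or vary slowly.

**Setting 2 (unknown decomposition).** The features are $\varphi_{t,a}=z_{t,a}+u_{t,a}\in\mathbb R^p$, and only this sum is observed. The vectors $z_{t,a}$ are $\mathcal F_t$-measurable with $\|z_{t,a}\|\le L$. There is a fixed, unknown orthogonal decomposition $\mathbb R^p=\mathcal S^{\rm inv}\oplus\mathcal S^{\rm res}$, with $\dim\mathcal S^{\rm res}=p^{\rm res}\ge1$, such that

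- (i) $\gamma_t=\beta+\delta_t$, with $\beta\in\mathcal S^{\rm inv}$ fixed, $\delta_t\in\mathcal S^{\rm res}$ and $\|\gamma_t\|\le1$;
- (ii) given $\mathcal F_t$, the projections of $u_{t,a}$ onto the two subspaces are uncorrelated.

Conditions (i) and (ii) are the ISD. We add that the invariant reward varies across actions.

**Assumption 1 (dispersion).** We have $\|\beta\|\le1$. Given $\mathcal F_t$, the vectors $u_{t,1},\dots,u_{t,K}$ are i.i.d., centered and log-concave. Their covariance $\Sigma_t$ satisfies $\operatorname{tr}\Sigma_t\le1$ and $\beta^\top\Sigma_t\beta\ge s^2$ for some $s>0$.

The matrix $\Sigma_t$ may have rank one and may change in every round. Some assumption of this kind is needed: for $s=0$, both settings contain ordinary two-armed bandits, and the classical lower bounds apply.

### 2.1 Regret and prediction error of greedy actions

Fix a law $P$ of $\varphi$, and let $a(\gamma)=\arg\max_a\varphi_a^\top\gamma$, with ties broken by index. For an estimate $\hat\gamma$ of $\gamma$, define
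$$\operatorname{reg}(\hat\gamma;\gamma)=\mathbb E(\varphi_{a(\gamma)}-\varphi_{a(\hat\gamma)})^\top\gamma,\qquad \operatorname{err}(\hat\gamma;\gamma)=\mathbb E\big(\varphi_{a(\hat\gamma)}^\top(\gamma-\hat\gamma)\big)^2.$$
The error involves only the action played, so it can be controlled from bandit feedback. Our analysis rests on the inequality
$$\operatorname{reg}(\hat\gamma;\gamma)\le\kappa\,\operatorname{err}(\hat\gamma;\gamma).\tag{2}$$

**Lemma 1.** *Let $u_1,\dots,u_K$ be i.i.d., centered and log-concave with covariance $\Sigma$. Let the true and predicted mean rewards be $u_a^\top b_0+g_a$ and $u_a^\top b+m_a$, where $\|b_0\|_\Sigma\ge s$, $b$ is arbitrary, and $g,m\in[-L,L]^K$.*

*(a) If the $u_a$ are Gaussian, then (2) holds with*
$$\kappa_{\rm G}=Cs^{-1}\Lambda^{5/2}\exp\big(C(\ell\sqrt\Lambda+\ell^2)\big),\qquad \Lambda=1+\log K,\quad \ell=L/s.$$
*(b) If $\mathbb P(u_1^\top b_0>\max_{a\ge2}u_a^\top b_0+3L)\ge q>0$, then (2) holds with $\kappa=C/(q^7s)$.*

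Neither constant involves the dimension or the smallest eigenvalue of $\Sigma$. For fixed $\ell$, we have $\kappa_{\rm G}=K^{o(1)}/s$. Part (b) allows bounded features.

## 3 ISD-greedy algorithm

Let $\Gamma$ be a known compact convex set containing all $\gamma_t$. Put $W_t=\max_a\sup_{\gamma,\gamma'\in\Gamma}|\varphi_{t,a}^\top(\gamma-\gamma')|$, and choose $A\ge1$ such that
$$\mathbb E[W_t^2\mathbf 1\{W_t>A\}\mid\mathcal F_t]\le1/T.\tag{3}$$
For the sets $\Gamma$ used under Assumption 1, $W_t\le2+2\max_a\|u_{t,a}\|$. Norms of log-concave vectors have exponential tails, so $A=C\log(KT)$ suffices.

> **Algorithm 1: ISD-greedy (round $t$)**
>
> *Parameters:* $\Gamma$, $A$, $\eta=1/(16A^2)$, and finitely many experts $j$ with prior probabilities $w_{1,j}$.
>
> 1. Obtain a vector $\gamma_{t,j}\in\Gamma$ from each expert, and set $\hat\gamma_t=\sum_jw_{t,j}\gamma_{t,j}$.
> 2. Observe $\varphi_t$, play $a_t=a(\hat\gamma_t)$ and observe $R_t$. Put $x_t=\varphi_{t,a_t}$.
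> 3. Set $w_{t+1,j}\propto w_{t,j}\exp\big(-\eta\mathbf 1\{W_t\le A\}(R_t-x_t^\top\gamma_{t,j})^2\big)$.

Write $D_t=x_t^\top(\gamma_t-\hat\gamma_t)$ and $D_{t,j}=x_t^\top(\gamma_t-\gamma_{t,j})$. The next lemma is a form of the usual exponential weights bound (Cesa-Bianchi and Lugosi, 2006). It holds for any rule of choosing $a_t$.

**Lemma 2.** *Let $j^*$ be a possibly random expert such that $\gamma_{t,j^*}$ is $\mathcal F_t$-measurable for all $t$. Then*
$$\mathbb E\sum_t\mathbf 1\{W_t\le A\}(D_t^2-D_{t,j^*}^2)\le16A^2\,\mathbb E\log(1/w_{1,j^*}).$$

In Setting 2, the experts track the parameter (Section 4.3). In Setting 1, the reward may be unpredictable and we must compete with policies. We therefore convert policies into predictions.

An expert is then a triple: a policy $\pi_j$, a nonempty closed convex set $\Gamma_j\subseteq\Gamma$, and candidate laws $(P_{j,t})_t$ with finite second moments. To smooth out ties, step 2 plays $\hat a=a(\tilde\gamma)$, where $\tilde\gamma=(1-1/T)\hat\gamma+\xi/T$ and $\xi$ is drawn uniformly from $\Gamma$. With expectations over $\varphi\sim P_{j,t}$ and $\xi$, define
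$$\Psi_j(\gamma;\hat\gamma)=\mathbb E(\varphi_{\pi_{j,t}(\varphi)}-\varphi_{\hat a})^\top\gamma-2\kappa\,\mathbb E\big(\varphi_{\hat a}^\top(\gamma-\hat\gamma)\big)^2.$$
Step 1 solves the fixed-point problem
$$\gamma_{t,j}\in\arg\max_{\gamma\in\Gamma_j}\Psi_j(\gamma;\hat\gamma_t),\qquad\hat\gamma_t=\sum_jw_{t,j}\gamma_{t,j}.\tag{4}$$
Each expert thus reports the parameter most favorable to its policy, penalized for its distance from the current estimate.

**Lemma 3.** *Problem (4) has a solution. Use a uniform prior on $J$ experts. Suppose that a fixed expert $j$ satisfies, for all $t$, that $P_{j,t}=P_t$, that $\gamma_t\in\Gamma_j$, and that (2) holds under $P_t$ for all $\hat\gamma\in\Gamma$ and $\gamma\in\Gamma_j$. Then*
$$\operatorname{Reg}_T(\pi_j)\le32\kappa A^2(1+\log J).$$

Nothing is required of the other experts. This lets us handle an unknown invariant parameter and an unknown feature law.

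## 4 Regret analysis

We start with oracle knowledge of the invariant component and then remove this knowledge in two steps. Full proofs are in Appendices B and C.

### 4.1 Motivation: oracle invariant component

Consider Setting 1 with $\beta$ known. Suppose that, given $\mathcal F_t$, the invariant rewards $U=(u_{t,a}^\top\beta)_a$ have a known law $\nu$. Here we do not impose Assumption 1. We require only that $\nu$ has finite variances and that $U_a-U_{a'}$ has no atoms for $a\ne a'$. The coordinates may be dependent.

Let $\kappa(\nu)\in[0,\infty]$ be the least constant in (2) over all true and predicted residual rewards $g,m\in[-L,L]^K$. Let $\omega_a(m)$ be the probability that $a$ maximizes $U+m$. Finally, let
$$\mathcal R(N)=\sup_T\ \sup_{\pi_1,\dots,\pi_N}\ \inf_{\text{agent}}\ \sup_{\text{environment}}\ \max_j\operatorname{Reg}_T(\pi_j).$$

**Theorem 1.** *For all $N$, $\mathcal R(N)\le128\,\kappa(\nu)(1+\log N)$. Conversely,*
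$$\liminf_{N\to\infty}\mathcal R(N)/\log N\ge\kappa(\nu)/6.$$
*Moreover, $\kappa(\nu)<\infty$ if and only if there is $\lambda<\infty$ such that*
$$\omega_a(g)\le e^{\lambda\|g-m\|_\infty}\omega_a(m)\quad\text{for all }a\in[K]\text{ and }g,m\in[-L,L]^K.\tag{5}$$

Hence $O(\log N)$ regret, uniformly in $T$, is possible exactly when (5) holds. Whenever any agent achieves it, ISD-greedy does. Condition (5) holds, for example, if the differences $U_a-U_{a'}$ have bounded densities and each $U_a$ exceeds all others by $2L$ with positive probability. Indeed, each $\omega_a$ is then Lipschitz and bounded away from zero.

The exponential factor in $\kappa_{\rm G}$ cannot be removed by exploring. For two independent $N(0,s^2)$ invariant rewards, $\kappa(\nu)\ge(e^{\ell^2/4}-1)/(4L)$ (Appendix C.1).

### 4.2 Learning the invariant component online

**Theorem 2.** *Consider Setting 1 under Assumption 1, with Gaussian features and unknown $\beta$. Suppose $(\Sigma_t)_t$ is a fixed, unknown member of a known list of $M$ sequences. For any $N$ policies, Algorithm 1 with (4), given $s$ and $L$, achieves*
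$$\max_j\operatorname{Reg}_T(\pi_j)\le C\kappa_{\rm G}\log^2(KT)\big(\log N+\log M+p^{\rm inv}\log(9/s)\big).$$

Appendix B.4 derives two consequences.

- If $\Sigma_t\succeq\lambda_0I$ is constant on each of $m_0$ intervals, with the values and intervals fixed but unknown, then $\log M$ may be replaced by $m_0(p^{\rm inv})^2\log(KT/\lambda_0)$.
- Let $z_{t,a}\in\mathbb R^{p^{\rm res}}$ be residual features of norm at most $L$. Consider the policies $\arg\max_a(u_{t,a}^\top\beta+z_{t,a}^\top\delta_t^\circ)$, where $(\delta_t^\circ)_t$ is any fixed path in the unit ball with at most $S$ constant pieces. The bound holds against each of them, with $\log N$ replaced by $(p^{\rm inv}+p^{\rm res}S)\log(KT/s)$.

For $\beta=0$, this class contains thresholds on adversarial inputs, and regret can be linear in $T$ already for $S=1$.

### 4.3 Complete regret analysis

We now turn to Setting 2. Suppose that, almost surely, $(\gamma_t)_t$ has at most $S$ constant pieces and $\sum_{t<T}\|\gamma_{t+1}-\gamma_t\|\le B$. The choices $S=T$ and $B=2T$ are always valid.

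**Theorem 3.** *Consider Setting 2 under Assumption 1. Suppose that the $u_{t,a}$ are conditionally Gaussian, or that the condition of Lemma 1(b) holds given $\mathcal F_t$ with $b_0=\gamma_t$. Let $\kappa$ be the corresponding constant. Algorithm 1, with experts depending only on $p$ and $T$, achieves*
$$\operatorname{Reg}_T\le C\kappa\log^3(KT)\Big(p\,p^{\rm res}+\min\big\{p^{\rm res}S,\ (p^{\rm res})^{1/3}B^{2/3}T^{1/3}\big\}\Big).$$

The agent uses no offline data. It is not given the subspaces, $p^{\rm res}$, $\beta$, $\Sigma_t$, $s$, $\kappa$, $S$ or $B$. The ambient dimension enters only through an additive term, and each change of the environment costs $\tilde O(\kappa p^{\rm res})$.

*Proof sketch.* Uncorrelatedness gives $\|\gamma_t\|_{\Sigma_t}^2=\|\beta\|_{\Sigma_t}^2+\|\delta_t\|_{\Sigma_t}^2\ge s^2$, so Lemma 1 bounds the regret by $\kappa\,\mathbb E\sum_tD_t^2$. An expert specifies a subspace and a short list of instructions for following $\gamma_t$ inside it. Lemma 2 charges the length of this description. See Appendix B.5.

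For fixed $K$, $s$ and $L$, no term can be improved by more than logarithmic factors in general.

**Theorem 4.** *Consider Setting 2 under Assumption 1, with Gaussian $u_{t,a}$, $K=2$, $L=1$ and $s=1/2$. Let $r=p^{\rm res}<p$, $T\ge2r^3p^2$, $r\le S\le T/r^2$ and $1\le B\le T/r^2$. Every agent has*

- *$\operatorname{Reg}_T\ge c(pr+rS)$ on some instance with at most $S$ constant pieces, and*
- *$\operatorname{Reg}_T\ge c(pr+r^{1/3}B^{2/3}T^{1/3})$ on some instance with variation at most $B$.*

## 5 Conclusions

A dispersed invariant reward makes a non-stationary bandit as easy as the corresponding prediction problem, up to the factor $\kappa$. The horizon exponent drops from $2/3$ to $1/3$ under a variation budget, and regret against a fixed policy class becomes polylogarithmic under arbitrary change. Dispersion is an assumption beyond the ISD, and $\kappa$ is necessarily large when the residual range far exceeds $s$. Our algorithms enumerate exponentially many experts, and (4) requires a fixed point. Whether the same bounds can be reached in polynomial time remains open.

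## A Further related works

**Low-dimensional structure.** Duong et al. (2024, 2026) and Khosravi and Huo (2026) exploit an unknown subspace shared over time. Like Lazzaretto et al. (2026), they improve dimension factors, and their bounds remain polynomial in the length of a stationary period.

**Free exploration.** Schmit and Riquelme (2018) show that random user preferences give greedy play logarithmic regret for fixed arm qualities, under an overlap condition like that of Lemma 1(b). Their bound depends on the gaps and assumes that the preferences can be removed from the feedback. Random competing bids play a related role in Weed et al. (2016). Kannan et al. (2018), Bastani et al. (2021) and Kim and Oh (2024) study greedy linear bandits with a fixed parameter and randomness in every feature direction.

**Regularized bandits.** For known i.i.d. Gumbel invariant rewards, greedy play is a softmax policy and our regret is an entropy-regularized regret. Inequalities like (2) underlie the logarithmic bounds known for that objective with a fixed, realizable reward (Zhao et al., 2025; Wang et al., 2026). Hong et al. (2026) treat pointwise misspecification. Our objective is unregularized, the smoothing can be unknown, and the rewards can be adversarial.

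**Reductions to regression.** The general reduction of Foster and Rakhlin (2020) gives regret $\sqrt{KT\cdot\text{error}}$. Inequality (2) says that a decision-estimation coefficient vanishes at a finite scale. Foster et al. (2022) show that such coefficients control adversarial regret for convex model classes, which anticipates the form of Lemma 3 for a known law. Our version has a greedy implementation and allows unknown laws. With full information, Huang et al. (2017) obtain related fast rates from curved decision sets.

**Proof techniques.** The objective $\Psi_j$ resembles the optimistic objective of Zhang (2022), and the use of a fixed point resembles Vovk et al. (2005). The Hessian bound in Lemma 1 adapts an idea of Abernethy et al. (2015). Describing experts by their update times follows Ben-David et al. (2009). The hidden window in Appendix C.1 follows Garivier and Moulines (2011).

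## B Regret analysis: proofs

### B.1 Regret and prediction error

*Proof of Lemma 1(a).* Replacing $b_0,b$ by $\Sigma^{1/2}b_0,\Sigma^{1/2}b$, we may assume $\Sigma=I$. Put $\sigma_0=\|b_0\|\ge s$, $\sigma=\|b\|$ and $d=\|b-b_0\|$. Let $\hat a$ be the greedy action. We use throughout that the largest of $K$ squared standard normal variables has mean at most $C\Lambda$.

*Step 1: the error controls both components.* Suppose $b\ne0$, and put $v=b/\sigma$ and $X_a=u_a^\top v$. Condition on $\hat a$ and on the features of the other actions. Then $X_{\hat a}$ is a standard normal variable truncated to some interval $(\tau,\infty)$. The component of $u_{\hat a}$ orthogonal to $v$ is independent of it and standard normal.

By the Mills ratio bound, the truncated density is at most $1+\tau_+$. Its variance is therefore at least $1/(12(1+\tau_+)^2)$. Since $\tau_+\le\max_a|X_a|$, averaging the conditional variance and applying Jensen's inequality gives $\operatorname{err}\ge cd^2/\Lambda$. If $b=0$, then $\hat a$ is deterministic and $\operatorname{err}\ge d^2$. In both cases,
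$$d^2\le C\Lambda\operatorname{err},\qquad\mathbb E(g_{\hat a}-m_{\hat a})^2\le2\operatorname{err}+C\Lambda d^2\le C\Lambda^2\operatorname{err}.\tag{6}$$

If $d\ge\sigma_0/2$, then $\operatorname{err}\ge c\sigma_0^2/\Lambda$ and $\operatorname{reg}\le2L+C\sigma_0\sqrt\Lambda$, which proves the claim. From now on assume $d<\sigma_0/2$, so that $\sigma\ge\sigma_0/2$.

*Step 2: curvature.* Let $\Phi(y)=\mathbb E\max_a(X_a+y_a)$. Its gradient $\omega(y)$ is the vector of winning probabilities. Its Hessian has nonpositive off-diagonal entries and zero row sums. Hence
$$h^\top\nabla^2\Phi(y)h\le2\sum_a\partial_a\omega_a(y)h_a^2.$$
Put $\psi_a=\sqrt{2\log(1/\omega_a)}$. Differentiating the Gaussian density gives
$$0\le\partial_a\omega_a=\mathbb E[X_a\mathbf 1\{a\text{ wins}\}]\le\omega_a\psi_a.$$
The last step follows by optimizing $\exp(\lambda\mathbb E[X_a\mid a\text{ wins}])\le e^{\lambda^2/2}/\omega_a$ over $\lambda$. Thus $\psi_a$ is $1$-Lipschitz in $y_a$.

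For $\|y\|_\infty\le2\ell$, we have $\omega_a(-4\ell e_a)\le\omega_a(y)\le\omega_a(4\ell e_a)$. Since $\omega_a(0)=1/K$, it follows that $|\psi_a(y)-\sqrt{2\log K}|\le4\ell$. Put $\bar\psi=\sqrt{2\log K}+4\ell$ and $Q=\bar\psi e^{8\ell\bar\psi}$. Any $y,\hat y$ in this cube then satisfy $\partial_a\omega_a(y)\le Q\omega_a(\hat y)$. Taylor's formula yields
$$\Phi(y)-\Phi(\hat y)-\omega(\hat y)^\top(y-\hat y)\le Q\sum_a\omega_a(\hat y)(y_a-\hat y_a)^2.\tag{7}$$

*Step 3: decomposition of the regret.* Take $y=g/\sigma_0$ and $\hat y=m/\sigma$, which lie in the cube. The optimal value is $\sigma_0\Phi(y)$. The greedy value is $(b_0^\top v)\mathbb EX_{\hat a}+\sigma_0\omega(\hat y)^\top y$, where $\mathbb EX_{\hat a}=\Phi(\hat y)-\omega(\hat y)^\top\hat y$. Therefore
$$\operatorname{reg}=(\sigma_0-b_0^\top v)\mathbb EX_{\hat a}+\sigma_0\big[\Phi(y)-\Phi(\hat y)-\omega(\hat y)^\top(y-\hat y)\big].$$
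Since $\sigma_0-b_0^\top v=\frac{\sigma_0}2\|b_0/\sigma_0-v\|^2\le2d^2/\sigma_0$, the first term is at most $C\Lambda^{3/2}\operatorname{err}/s$. Also, $|y_a-\hat y_a|\le(|g_a-m_a|+2\ell d)/\sigma_0$. By (6) and (7), the second term is at most $CQ\Lambda^2(1+\ell^2)\operatorname{err}/s$. Absorbing powers of $1+\ell$ into the exponential gives $\kappa_{\rm G}$. ∎

*Proof of Lemma 1(b).* We use two known facts.

- A real log-concave $Y$ with $\mathbb EY^2=1$ satisfies $\mathbb P(|Y|\le\varepsilon)\le C\varepsilon$ (Carbery and Wright, 2001). Hence $\mathbb E[Y^2\mathbf 1_E]\ge c\,\mathbb P(E)^3\,\mathbb EY^2$ for every log-concave $Y$ and every event $E$.
- Every log-concave density on $\mathbb R^2$ with mean zero and identity covariance is at most $Ce^{-c\|x\|}$ (Kim and Samworth, 2016).

Let $F_a=u_a^\top b_0+g_a$, $D_a=u_a^\top(b_0-b)+g_a-m_a$ and $d=\|b_0-b\|_\Sigma$. By symmetry, $q\le1/K$. Some action is played with probability at least $1/K$, so the first fact gives $d^2\le CK^3\operatorname{err}$.

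If $d^2\le qL^2/(8K)$, then Chebyshev's inequality gives $\max_a|u_a^\top(b_0-b)|\le L/2$ with probability at least $1-q/2$. Each action is then played with probability at least $q/2$, so $\mathbb ED_a^2\le Cq^{-3}\operatorname{err}$. Otherwise, $\mathbb ED_a^2\le d^2+4L^2\le CKd^2/q$. In both cases, $\mathbb ED_a^2\le Cq^{-5}\operatorname{err}$ for all $a$.

For $a\ne a'$, put $X=F_{a'}-F_a$ and $Y=D_{a'}-D_a$. If $a$ is played and $a'$ is optimal, the regret is $X$, and $0\le X\le Y$. Summing over pairs, it suffices to show
$$\mathbb E[|X|\mathbf 1\{|X|\le|Y|\}]\le C\rho^2/s,\qquad\rho^2=\mathbb EY^2.$$
Write $X=\mathbb EX+\sigma_X\zeta_1$ and $Y=y_0+y_1\zeta_1+y_2\zeta_2$, where $\sigma_X\ge s$ and $\zeta$ is log-concave with mean zero and identity covariance. If $Y$ is affine in $X$, take $\zeta_2$ independent and standard normal.

On the annulus $k-1\le\|\zeta\|<k$, we have $|Y|\le(k+1)\rho$. There the event $|X|\le|Y|$ lies in a rectangle of area $4k(k+1)\rho/s$. By the second fact, the expectation is at most $\sum_{k\ge1}Ce^{-ck}k^3\rho^2/s\le C\rho^2/s$. ∎

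### B.2 Aggregation and the fixed point

*Proof of Lemma 2.* Let
$$G_{t,j}=\mathbf 1\{W_t\le A\}\big[D_t^2-D_{t,j}^2+2\epsilon_t(D_t-D_{t,j})\big].$$
This is the difference between the truncated squared losses of $\hat\gamma_t$ and $\gamma_{t,j}$. Condition on everything preceding $\epsilon_t$, and suppose $W_t\le A$. Then $\mathbb Ee^{\eta G_{t,j}}\le e^{f(D_{t,j})}$, where $f(y)=\eta(D_t^2-y^2)+2\eta^2(D_t-y)^2$.

On $[-A,A]$, we have $f''\le-\eta$ and $|f'|\le4\eta A$. Thus $f''+(f')^2\le0$, and $e^f$ is concave. As $D_t=\sum_jw_{t,j}D_{t,j}$, we obtain $\sum_jw_{t,j}\mathbb Ee^{\eta G_{t,j}}\le e^{f(D_t)}=1$.

Hence $Z_t=\sum_jw_{1,j}\exp(\eta\sum_{\tau\le t}G_{\tau,j})$ is a supermartingale, and $\mathbb E\log Z_T\le0$. Pathwise,
$$\eta\sum_tG_{t,j^*}\le\log Z_T+\log(1/w_{1,j^*}).$$
Take expectations. The noise terms have mean zero, because their multipliers are bounded and determined before $\epsilon_t$. ∎

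*Proof of Lemma 3.* The law of $\tilde\gamma$ is a translate of a fixed density within the affine hull of $\Gamma$. It is therefore continuous in $\hat\gamma$ in total variation. So each $\Psi_j$ is jointly continuous, and it is concave in $\gamma$. The correspondence $\hat\gamma\mapsto\sum_jw_{t,j}\arg\max_{\Gamma_j}\Psi_j(\cdot\,;\hat\gamma)$ thus has a closed graph and nonempty convex values in $\Gamma$. Kakutani's theorem gives a solution of (4), and we fix a measurable selection.

Now let $j$ be the expert in the statement. Condition on $\mathcal F_t$, and put $H=\mathbb E\varphi_{\hat a}\varphi_{\hat a}^\top$. No policy earns more under $\gamma$ than $a(\gamma)$ does. Applying (2) to $\tilde\gamma$ therefore gives, for all $\gamma\in\Gamma_j$,
$$\mathbb E(\varphi_{\pi_{j,t}(\varphi)}-\varphi_{\hat a})^\top\gamma\le\kappa\,\mathbb E\big(\varphi_{\hat a}^\top(\gamma-\tilde\gamma)\big)^2\le2\kappa\|\gamma-\hat\gamma_t\|_H^2+2\kappa\,\mathbb EW_t^2/T^2.$$
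Since $\mathbb EW_t^2\le2A^2$ by (3), we get $\Psi_j(\gamma_{t,j};\hat\gamma_t)\le4\kappa A^2/T^2$.

The function $\Psi_j(\cdot\,;\hat\gamma_t)$ is quadratic with Hessian $-4\kappa H$, and $\gamma_{t,j}$ maximizes it over a convex set containing $\gamma_t$. First-order optimality gives
$$\Psi_j(\gamma_t;\hat\gamma_t)\le\Psi_j(\gamma_{t,j};\hat\gamma_t)-2\kappa\|\gamma_t-\gamma_{t,j}\|_H^2.$$
Rearranging, the conditional regret against $\pi_j$ in round $t$ is at most
$$2\kappa\,\mathbb E[D_t^2-D_{t,j}^2\mid\mathcal F_t]+4\kappa A^2/T^2.$$
Summing and using Lemma 2 and (3) gives $\operatorname{Reg}_T(\pi_j)\le2\kappa(16A^2\log J+1+2A^2)$. ∎

### B.3 Oracle invariant component

*Proof of Theorem 1.* For the upper bound, apply Lemma 3 with $\varphi_a=(U_a,e_a)$, $\Gamma_j=\Gamma=\{1\}\times[-L,L]^K$, the true law, and $A=2$. The lower bound is proved in Appendix C.1. It remains to prove the criterion. The absence of atoms makes $\omega$ continuous.

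Suppose $\kappa=\kappa(\nu)<\infty$. For $m$ in the interior of the cube and small $\varepsilon>0$, take $g=m+2\varepsilon e_a$. Then $\operatorname{err}=4\varepsilon^2\omega_a(m)$, and
$$\operatorname{reg}=\int_0^{2\varepsilon}\big(\omega_a(m+ve_a)-\omega_a(m)\big)\,dv\ge\varepsilon\big(\omega_a(m+\varepsilon e_a)-\omega_a(m)\big).$$
Hence $\|m'-m\|_\infty\le\varepsilon/2$ implies $\omega_a(m')\le\omega_a(m+\varepsilon e_a)\le(1+4\kappa\varepsilon)\omega_a(m)$. Iterating along a segment gives (5) with $\lambda=8\kappa$ in the interior. Continuity extends it to the boundary.

Conversely, assume (5). Each $\omega_a$ either vanishes on the whole cube or is at least some $q>0$ there. Actions of the first kind can be deleted without changing $\operatorname{reg}$, $\operatorname{err}$ or (5). Since the greedy action maximizes $U+m$,
$$\operatorname{reg}\le(\omega(g)-\omega(m))^\top(g-m)\le\lambda e^{2\lambda}\|g-m\|_\infty^2\le\lambda e^{2\lambda}q^{-1}\operatorname{err}.\qquad∎$$

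### B.4 Oracle subspaces

*Proof of Theorem 2.* Let $\Gamma$ be the product of the unit ball and $[-L,L]^K$. Cover the unit ball by at most $(9/s)^{p^{\rm inv}}$ closed balls of radius $s/4$. Use one expert for each combination of a policy, a covariance sequence and a covering ball. Its set $\Gamma_j$ consists of the points of $\Gamma$ whose first component lies in that ball.

Since $\Sigma_t\preceq I$, every $b_0$ in a covering ball containing $\beta$ satisfies $\|b_0\|_{\Sigma_t}\ge s/2$. Lemma 1(a) applies with $s/2$, which changes only the constants in $\kappa_{\rm G}$. Lemma 3 gives the result. ∎

*Unknown covariances.* List all sequences with $m_0$ pieces and values in a Frobenius $\varepsilon$-net of $\{\Sigma\succeq\lambda_0I:\operatorname{tr}\Sigma\le1\}$. The net can be chosen with at most $(3/\varepsilon)^{(p^{\rm inv})^2}$ points. Rounding the true sequence changes the law of the interaction by at most $CT\sqrt K\varepsilon/\lambda_0$ in total variation, by the Gaussian KL formula and Pinsker's inequality. The realized regret has second moment at most $CKT^2$. For $\varepsilon=c\lambda_0/(K^2T^3)$, rounding therefore changes the expected regret by at most one. It also keeps $\beta^\top\Sigma_t\beta\ge s^2/2$, so Theorem 2 applies.

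*Linear policies.* Round $\beta$ and the values of $\delta^\circ$ to $\varepsilon$-nets. Each score moves by at most $\varepsilon(1+\|u_{t,a}\|)$, and $\max_a\|u_{t,a}\|\le\varepsilon^{-1/2}$ with probability at least $1-K\varepsilon$. Pairwise score differences have conditional density at most $1/s$. So the selected action changes with probability at most $CK^2\sqrt\varepsilon/s$. By Cauchy–Schwarz, taking $\varepsilon=(s/(KT))^C$ changes the total expected reward by at most one. Counting net points and switching times gives the stated bound on $\log N$.

### B.5 Unknown subspaces

*Proof of Theorem 3.* Let $\Gamma$ be the unit ball. By the ISD, $\|\gamma_t\|_{\Sigma_t}\ge s$. Given $\mathcal F_t$, apply Lemma 1 with $b_0=\gamma_t$, $b=\hat\gamma_t$, $g_a=z_{t,a}^\top\gamma_t$ and $m_a=z_{t,a}^\top\hat\gamma_t$. Together with (3) and Lemma 2, this gives
$$\operatorname{Reg}_T\le\kappa\Big(1+16A^2\,\mathbb E\log(1/w_{1,j^*})+\mathbb E\sum_t\mathbf 1\{W_t\le A\}D_{t,j^*}^2\Big)\tag{8}$$
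for every $j^*$ allowed in Lemma 2.

*The experts.* For each $k\in[p]$, fix an operator-norm $(1/T)$-net of the $p\times k$ matrices with orthonormal columns, of size at most $(3T)^{pk}$. Fix also a $(1/T)$-net of the unit ball of $\mathbb R^k$, of size at most $(3T)^k$. Both nets lie in the sets they cover. An expert consists of

- a dimension $k$, a matrix $\hat V$ from the first net, and a step size $h\in\{1/T,2/T,\dots,1\}$;
- a list of $n_1\le T$ *resets*, each a time and a point of the second net;
- a list of $n_2\le T$ *corrections*, each a time and a sign.

The expert maintains $v_t$ in the unit ball of $\mathbb R^k$, initially zero, and reports $\hat Vv_t$. A reset at time $t$ sets $v_t$ to the listed point before the report. A correction at time $t$ is carried out after the round: it adds $\pm hy_t$ and projects onto the ball. Here $y_t$ is $\hat V^\top x_t$ normalized to unit length, or zero if this vector vanishes.

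The prior draws $k,\hat V,h,n_1,n_2$ and then the list entries uniformly. Hence
$$\log(1/w_{1,j})\le C(pk+kn_1+n_2)\log T.\tag{9}$$

*The comparator.* Let $k=p^{\rm res}+1$, and let $V$ have orthonormal columns spanning $\beta$ and $\mathcal S^{\rm res}$. Put $\theta_t=V^\top\gamma_t$, and choose $\hat V$ within $1/T$ of $V$. Fix $h$, and put $\Delta=h\sqrt k$.

Start an epoch at time $1$. Start a new one whenever the path length of $\theta$ since the start of the current epoch exceeds $\Delta$. At the start of each epoch, reset $v_t$ to within $1/T$ of $\theta_t$. Then
$$n_1\le\min\{S,\ 1+B/\Delta\}.$$
After round $t$, make a correction if $d_t=y_t^\top(\theta_t-v_t)$ satisfies $|d_t|>h$, using the sign of $d_t$. This defines a random expert $j^*$ whose report in round $t$ is $\mathcal F_t$-measurable.

Each correction lowers the squared distance to $\theta_t$ by at least $2h|d_t|-h^2\ge h^2$. Within an epoch, the distance therefore stays below $1/T+\Delta\le2\Delta$. The motion of $\theta$ raises its square by at most $4\Delta\cdot\Delta$ in total, from an initial value of at most $\Delta^2$. So an epoch has at most $5\Delta^2/h^2=5k$ corrections, and $n_2\le5kn_1$.

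On $\{W_t\le A\}$, we have $\|x_t\|\le A$, so $|D_{t,j^*}|\le A(1/T+|d_t|)$. Moreover, $|d_t|\le h$ in rounds without a correction, and $|d_t|\le2$ always. Substituting this and (9) into (8),
$$\operatorname{Reg}_T\le C\kappa A^2\log T\Big(pk+\min\{kS,\ \sqrt kB/h\}+Th^2\Big).$$
Taking $h=1/T$ gives the bound in terms of $S$. If $\sqrt kB\le T$, take the smallest grid point $h\ge(\sqrt kB/T)^{1/3}$ to get the bound in terms of $B$. If $\sqrt kB>T$, then $k^{1/3}B^{2/3}T^{1/3}>T$, and the bound follows from $\operatorname{Reg}_T\le\kappa\,\mathbb E\sum_tW_t^2\le2\kappa A^2T$. Finally, $k\le2p^{\rm res}$. ∎

## C Lower bounds

In this section the noise is standard normal.

### C.1 Lower bound with oracle invariant component

*Proof of the lower bound in Theorem 1.* Fix $0<\kappa'<\kappa(\nu)$, and choose $m,g$ with $\operatorname{reg}(m;g)>\kappa'\operatorname{err}(m;g)$. Let $G_t$ be the gap between the two largest entries of $U_t+m$, and put $\varepsilon=\mathbb P(G_t<\alpha)$. As there are no atoms, $\varepsilon\to0$ when $\alpha\to0$. We can therefore fix $\alpha>0$ and $I>0$ such that
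$$\operatorname{err}(m;g)+4\varepsilon\le I,\qquad\operatorname{reg}(m;g)-4\varepsilon\ge\kappa'I.$$

Split the horizon into $N-1$ windows of length $n=\lfloor\log N/(2I)\rfloor$. In environment $0$, the residual reward is always $m$. In environment $j\in[N-1]$, it is $g$ in window $j$ and $m$ elsewhere. The $N$ policies are the optimal policies of these environments.

Call round $t$ a *deviation* if $G_t\ge\alpha$ and $a_t$ does not maximize $U_t+m$. We may assume that the regret in environment $0$ is at most $\kappa'\log N$, since otherwise we are done. Each deviation costs at least $\alpha$ there. So for some window $j$, the event $E$ that it contains a deviation satisfies
$$\mathbb P_0(E)\le\frac{\kappa'\log N}{\alpha(N-1)}.$$

Stop the interaction at the first deviation in window $j$, before its reward is revealed, or else at the end of the window. Each reward observed in the window comes from the maximizer of $U_t+m$ or from a round with $G_t<\alpha$. By the chain rule, the stopped laws satisfy $\operatorname{KL}(\mathbb P_j\|\mathbb P_0)\le nI/2\le(\log N)/4$. Data processing gives
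$$\mathbb P_j(E)\le\frac{(\log N)/4+\log2}{\log(1/\mathbb P_0(E))}\le\frac14+o(1).$$

Outside $E$, the agent maximizes $U_t+m$ in every round of the window with $G_t\ge\alpha$. Its regret in environment $j$ is then at least a sum of $n$ i.i.d. functions of $U_t$. These take values in $[0,4]$ and have mean at least $\kappa'I$. By the law of large numbers, their sum exceeds $n\kappa'I/2$ with probability $1-o(1)$.

All instantaneous regrets are nonnegative, so the expected regret is at least $(3/16-o(1))\kappa'\log N$. The $o(1)$ terms do not depend on the agent. Let $\kappa'\uparrow\kappa(\nu)$. ∎

*The Gaussian example.* For two independent $N(0,s^2)$ invariant rewards, take $m=(-L,0)$ and $g=(L,0)$. Put $q=\omega_1(m)\le e^{-\ell^2/4}/2$. Then $\operatorname{err}=4L^2q$ and $\operatorname{reg}=\int_{-L}^L(\omega_1(v,0)-q)\,dv\ge L(1/2-q)$. Hence $\kappa(\nu)\ge(e^{\ell^2/4}-1)/(4L)$.

### C.2 Lower bound for the dynamic regret

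*Proof of Theorem 4.* Take $\beta=e_1/2$ and $\Sigma_t=e_1e_1^\top$. Let $d\le p-1$ and $J$ be positive integers with $d^2J\le T$. Put $n=\lfloor T/(dJ)\rfloor\ge d$ and $\varepsilon=1/(2\sqrt n)$.

Use $J$ segments of length $dn$, and keep the parameter constant in any remaining rounds. In each segment, coordinates $2,\dots,d+1$ of $\delta_t$ are drawn independently and uniformly from $\{\pm\varepsilon\}$, and the other coordinates are zero. Let $z_{t,2}=0$, and let $z_{t,1}$ equal each of $e_2,\dots,e_{d+1}$ for $n$ rounds per segment.

Then $\|\delta_t\|\le1/2$. The vectors $\delta_t$ span a subspace of $e_1^\perp$ of dimension at most $\min\{d,J\}$. If this is at most $r$, every realization satisfies Setting 2 and Assumption 1. The variation is at most
$$2J\varepsilon\sqrt d\le dJ\sqrt{2J/T}.\tag{10}$$

When $z_{t,1}=e_i$, the advantage of action $1$ is $Y_t+\delta_{t,i}$. Here $Y_t\sim N(0,1/2)$ is independent of the past and of the signs. With probability at least $c\varepsilon$, we have $|Y_t|\le\varepsilon/2$. The sign of $\delta_{t,i}$ then determines the optimal action, and a mistake costs at least $\varepsilon/2$.

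Given all other signs, flipping this one changes the law of the past observations by a KL divergence of at most $2n\varepsilon^2=1/2$. By Pinsker's inequality, the agent errs with conditional probability at least $1/4$. Its average regret is therefore at least $c\varepsilon^2ndJ\ge cdJ$, and some realization of the signs attains this value.

We use three choices of $(d,J)$. Each satisfies $d^2J\le T$ and $\min\{d,J\}\le r$ under the hypotheses.

- For $(p-1,r)$, there are at most $r\le S$ pieces, and the variation is at most $1\le B$ by (10). The regret is at least $cpr$.
- For $(r,S)$, there are at most $S$ pieces, and the regret is at least $crS$.
- For $\big(r,\lfloor(B^2T/(2r^2))^{1/3}\rfloor\big)$, the variation is at most $B$ by (10). The regret is at least $cr^{1/3}B^{2/3}T^{1/3}$.

In each of the two classes, taking the larger of the two applicable bounds proves the theorem. ∎
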